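# Recounting the Dichotomies of a Bump

Claude

*Autonomous unpublished manuscript*

## Abstract

Flake's *The Capacity of a Bump* states that, for $p \gg d$ patterns in $d$ dimensions, a hyper-ridge represents about $p/2(d+1)$ times as many dichotomies as a perceptron. As a statement about all hyper-ridge dichotomies, this is false for every $d\ge2$, so it cannot be proved at that strength. We give a short proof of the part that is true. A bijection, with no recurrence, shows that Flake's formula counts exactly a subfamily, which we call the *tight* dichotomies. His limit then follows by comparing leading terms. For all dichotomies, we show that the ratio is asymptotic to $(2^d-1)\,p/2(d+1)$, both for the best placement of the patterns and for random patterns in a convex body.

## 1 Introduction

A *hyper-ridge* accepts an input $\mathbf x\in\mathbb R^d$ when $f(\mathbf x)=\mathbf w\cdot\mathbf x-b$ lies between $-1$ and $1$. Flake [5] gives the number of dichotomies that it represents on $p$ patterns as

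$$F(p,d)=2\sum_{i=0}^{d}\binom{p-1}{i}+\binom{p-1}{d+1}=\sum_{k=0}^{d+1}\binom pk. \tag{1}$$

The second equality is Pascal's rule, and it merges the three cases of his Equation 7. His main result, Theorem 3.5 of [5], is that this count, divided by $p$ times the perceptron count, tends to $1/2(d+1)$. The proof quotes the recurrence $D(p,d)=D(p-1,d)+D(p-1,d-1)$ from his thesis, solves it, and then estimates a sum of factorial quotients.

The recurrence does not hold for hyper-ridges. Take the vertices of a convex quadrilateral. Half-planes cut out every subset except the two diagonal pairs, and thin strips cut out those. A hyper-ridge therefore represents all 16 dichotomies, whereas $F(4,2)=15$.

The closest earlier work concerns multilevel threshold units. Olafsson and Abu-Mostafa [9] corrected an earlier estimate for such units and showed that the exact count depends on the placement of the patterns. Anthony [1] bounded the number of partitions by parallel hyperplanes, tightly up to a constant factor. Our tools are classical. Lemmas 2.1 and 2.2 adapt discrete Chebyshev approximation [2]. Labelling a set by the active constraints of a linear program is standard, as is the double count in Theorem 3.3; see Gärtner and Welzl [6], and compare unlabeled sample compression [7]. Counting cells by their extreme vertices is a textbook device [8, Section 6.1]. We know of no earlier correction of [5].

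Section 2 derives Equation 1 as the number of tight dichotomies. Section 3 begins with Flake's limits for that number (Theorem 3.1), which completes the replacement for his argument. It then shows that the limits fail for the full count, and finds the correct constant. Section 4 concludes.

## 2 The Tight Dichotomies of a Hyper-Ridge

Let $X$ be a set of $p\ge d+1$ patterns in $\mathbb R^d$. Unless stated otherwise, $X$ is *generic*: no $d+1$ patterns lie on one hyperplane, and no $d+2$ lie on the union of two parallel hyperplanes. Each violation is the vanishing of a determinant that is not identically zero, so almost every $X$ is generic.

A *ridge* is an affine function $f$. It *cuts out* the dichotomy

$$[f]=\{x\in X:|f(x)|\le1\},$$

and it *covers* every subset of $[f]$. The convention at $|f|=1$ is immaterial, because shrinking $f$ slightly preserves $[f]$ and leaves no pattern on the boundary. Let $D_h(X)$ be the number of distinct sets $[f]$.

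Call a set $T$ of $d+1$ patterns a *simplex*. The values $f(t)$, $t\in T$, are coordinates on the space of ridges. Any linear functional $\lambda$ on that space can therefore be written as

$$\lambda(f)=\sum_{t\in T}c_t\,f(t). \tag{2}$$

Say that $T$ is *mixed* for $\lambda$ if no $c_t$ is zero and both signs occur. In that case let $f_{T,\lambda}$ be the ridge with value $\operatorname{sgn}c_t$ at each $t\in T$. By Equation 2, it is the unique maximizer of $\lambda$ among the ridges covering $T$.

**Lemma 2.1** *For fixed $\lambda$, distinct mixed simplices $T$ give distinct sets $[f_{T,\lambda}]$.*

**Proof** Put $S=[f_{T,\lambda}]$. Since $S\supseteq T$, the ridge $f_{T,\lambda}$ is also the unique maximizer among the ridges covering $S$. So $S$ determines it. This ridge is not constant, so by genericity $T$ is exactly the set of patterns where it equals $\pm1$. □

Fix a vector $\mathbf e\ne0$ parallel to no hyperplane spanned by $d$ patterns, and call $\mathbf w\cdot\mathbf e$ the *slope* of $f$. Every simplex is mixed for the slope. Indeed, $c_t$ is the slope of the ridge equal to 1 at $t$ and 0 on the rest of $T$, so $c_t\neq0$. Also $\sum c_t=0$, since constants have slope zero. We write $f_T$ for $f_{T,\lambda}$ when $\lambda$ is the slope.

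**Lemma 2.2** *Every $S\subseteq X$ with $|S|>d$ has a unique covering ridge of greatest slope, and it is $f_T$ for some simplex $T\subseteq S$.*

**Proof** The ridges covering $S$ form a bounded polytope in $\mathbb R^{d+1}$ with 0 in its interior. The slope therefore has a positive maximum, attained at a vertex $g$. As $g$ is a vertex, $|g|=1$ on some simplex $T\subseteq S$. As $g$ is not constant, $|g|<1$ on the rest of $S$. Deleting slack constraints from a linear program preserves optimality, so $g=f_T$. This is the only maximizer for $T$, and hence for $S$. □

Call $S\subseteq X$ *tight* if $|S|\le d$, or if its steepest covering ridge covers no further pattern.

**Theorem 2.3** *There are exactly $F(p,d)$ tight sets, and each is a hyper-ridge dichotomy. When $d=1$, every hyper-ridge dichotomy is tight.*

**Proof** By the two lemmas, $T\mapsto[f_T]$ is a bijection from the $\binom p{d+1}$ simplices to the tight sets with more than $d$ elements. Adding the sets of size at most $d$ gives Equation 1.

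The affine hull of a set $S$ of size at most $d$ contains no other pattern. So some ridge vanishes on $S$ and at no other pattern, and a large multiple of it cuts out $S$.

When $d=1$, a dichotomy with two or more elements is a run of consecutive patterns. Its steepest covering ridge equals $\pm1$ at the two ends of the run, so the run is tight. □

## 3 Comparing the Counts

Cover [3] proved that if no $d+1$ patterns lie on a hyperplane, the number of subsets cut out by half-spaces is

$$D_p(p,d)=2\sum_{i=0}^d\binom{p-1}{i}. \tag{3}$$

As in [5], the subscript stands for "perceptron". Each of these subsets is also a hyper-ridge dichotomy, since the second hyperplane can be placed beyond all the patterns.

With the count given by Equation 1, Theorems 3.4 and 3.5 of [5] read as follows.

**Theorem 3.1** *If $p=2(d+1)$, then $F(p,d)/2^p\to\frac12$ as $d\to\infty$. For every fixed $d\ge1$,*

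$$\lim_{p\to\infty}\frac1p\,\frac{F(p,d)}{D_p(p,d)}=\frac1{2(d+1)}.$$

**Proof** If $p=2(d+1)$, symmetry gives $F=2^{p-1}+\frac12\binom p{p/2}$, and the central binomial coefficient is $o(2^p)$. For fixed $d$, both $F$ and $D_p$ are polynomials in $p$, with leading terms $p^{d+1}/(d+1)!$ and $2p^d/d!$. □

The next two results show that neither limit survives when $F$ is replaced by the full count $D_h$, however the generic patterns are chosen.

**Proposition 3.2** *If $p=2(d+1)$, then $D_h(X)/2^p\ge\frac34-o(1)$ as $d\to\infty$.*

**Proof** Let $m=\binom p{p/2}$. There are $(2^p-m)/2$ sets of size at most $d$, and all are dichotomies. By Equation 3 there are $2^{p-1}$ perceptron dichotomies. They are closed under complement, so at least $(2^{p-1}-m)/2$ of them have size at least $d+2$. Hence $D_h(X)\ge\frac34\,2^p-m$. □

**Theorem 3.3** *For each $d\ge2$ there is an $\varepsilon>0$ such that, for all large $p$ and every generic $X$,*

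$$D_h(X)\ge(1+\varepsilon)\binom{p-1}{d+1}.$$

*Consequently $\liminf_{p\to\infty} D_h/(pD_p)>1/2(d+1)$ along every sequence of generic sets.*

**Proof** Fix a pattern $z$. Among the simplices $T\subseteq X\setminus\{z\}$, let $a_z$ count those with $z\in[f_T]$, and let $b_z$ count those with $z\notin\operatorname{conv}T$. Lemma 2.1 gives $a_z$ distinct dichotomies containing $z$.

Now take $\lambda(f)=f(z)$. The $c_t$ are then the barycentric coordinates of $z$, which are nonzero and sum to 1. If $z\notin\operatorname{conv}T$, then $T$ is mixed and $f_{T,\lambda}(z)=\sum|c_t|>1$. So Lemma 2.1 also gives $b_z$ distinct dichotomies omitting $z$, and $D_h(X)\ge a_z+b_z$.

Sum over $z$, grouping the pairs $(z,T)$ by the set $Q=T\cup\{z\}$. By Lemma 2.2, each set $Q$ of $d+2$ patterns contributes at least 1 to $\sum a_z$. To $\sum b_z$ it contributes the number of vertices of $\operatorname{conv}Q$. This is $d+2$ if $Q$ is in convex position and $d+1$ otherwise. If $\gamma$ is the fraction of the sets $Q$ in convex position, then

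$$D_h(X)\ge\frac{d+2+\gamma}{p}\binom p{d+2}=\Bigl(1+\frac\gamma{d+2}\Bigr)\binom{p-1}{d+1}.$$

By Erdős and Szekeres [4], there is an $n=n(d)$ such that any $n$ points in the plane, no three collinear, include $d+2$ in convex position. Since $d\ge2$, a generic projection to the plane shows that any $n$ patterns do too. Averaging over the $n$-element subsets of $X$ gives $\gamma\ge1/\binom n{d+2}$ for $p\ge n$. □

It remains to find the correct constant. A simplex can be split between two parallel hyperplanes in $2^d-1$ ways, and the tight sets use only one of them. For random patterns, almost all of the splits give different dichotomies.

**Theorem 3.4** *Fix $d\ge1$, and draw the patterns independently and uniformly from a nonempty bounded open convex set $U\subset\mathbb R^d$. Then, in probability,*

$$\lim_{p\to\infty}\frac1p\,\frac{D_h(X)}{D_p(p,d)}=\frac{2^d-1}{2(d+1)}.$$

*The same limit holds for the maximum of $D_h(X)$ over all sets of $p$ patterns, generic or not.*

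**Proof** A small perturbation of $X$ loses no dichotomy, so we may assume that $X$ is generic. The $2p$ hyperplanes $f(x)=\pm1$ divide the space of ridges into open convex *cells*. A cell records whether $f(x)<-1$, $|f(x)|<1$ or $f(x)>1$ at each pattern. Every dichotomy comes from a cell.

Call a nonconstant ridge $v$ a *corner* if $|v|=1$ on some simplex $T$. By genericity $v$ determines $T$, so the number of corners is

$$N=(2^{d+1}-2)\binom p{d+1}.$$

Near $v$, the cells are the orthants in the coordinates $f(t)-v(t)$, $t\in T$. By Equation 2 and convexity, $v$ maximizes the slope on the closure of exactly one cell $C(v)$, and it is the only maximizer there. Thus $v\mapsto C(v)$ is injective. Let $S(v)$ be the dichotomy of $C(v)$.

*Upper bound.* Discard the $O(p^d)$ dichotomies that have at most $d$ elements or are perceptron dichotomies. Any other dichotomy comes from at least two distinct bounded cells, $C$ and $-C$. Their closures avoid the constants $\pm1$, since a ridge near either constant cuts out a perceptron dichotomy. All their vertices are therefore corners, so both cells have the form $C(v)$. Hence, uniformly in $X$,

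$$D_h(X)\le N/2+O(p^d). \tag{4}$$

*Lower bound.* Call $v$ *good* if at most two cells have the dichotomy $S(v)$. Then $D_h(X)$ is at least half the number of good corners.

Let $X$ consist of the first $p$ terms of an infinite random sequence. Almost surely the sequence is generic and dense in $U$, and one fixed $\mathbf e$ serves for every $p$. Let $v$ be a corner defined by the first $d+1$ terms. We show that $v$ is good for all large $p$.

Since $v$ takes both values $\pm1$ in the open set $U$, there are terms $z_+$ and $z_-$ with $v(z_+)>1$ and $v(z_-)<-1$. For $y\in\overline U$ with $|v(y)|\ge1$, let $z(y)$ be $z_-$ if $v(y)>0$ and $z_+$ otherwise. Let $m(y)$ be the zero of $v$ on the segment from $y$ to $z(y)$. The points $m(y)$ form a compact subset $K$ of the open convex set $W=U\cap\{|v|<1\}$. By density, the interiors of the sets $\operatorname{conv}(X\cap W)$ increase to $W$. For large $p$ we therefore have $z_\pm\in X\setminus S(v)$ and

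$$K\subseteq\operatorname{conv}(X\cap W)\subseteq\operatorname{conv}S(v).$$

Let $f$ lie in any cell with dichotomy $S(v)$, and let $y\in X\setminus S(v)$, so that $|v(y)|\ge1$. Then $|f|>1$ at $y$ and at $z(y)$, while $|f|<1$ at the point $m(y)$ between them. So $f(y)$ and $f(z(y))$ have opposite signs. This applies in particular to $y=z_-$. The sign of $f(z_+)$ thus determines the sign of $f$ on all of $X\setminus S(v)$, and with it the cell. Hence $v$ is good.

It follows that $v$ is good with probability tending to 1. By symmetry among the patterns, the expected number of good corners is $(1-o(1))N$, and so $\mathbb E\,D_h(X)\ge(1-o(1))N/2$.

With Equation 4, this shows that the maximum of $D_h$ is asymptotic to $N/2$. Markov's inequality, applied to the gap in Equation 4, shows that $2D_h(X)/N\to1$ in probability. Finally, $N/2\sim(2^d-1)F(p,d)$, and Theorem 3.1 gives the limit. □

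For example, when $d=4$ the limit is $3/2$, where [5] gives $1/10$.

## 4 Conclusion

Flake's formula and his constant $1/2(d+1)$ are exact for tight dichotomies in every dimension, because a tight set with more than $d$ elements is determined by the $d+1$ patterns on the boundary of its steepest ridge. For the full family of dichotomies they are correct only when $d=1$. His qualitative conclusion stands: the advantage of a hyper-ridge over a perceptron grows linearly in $p$. For random patterns in a convex body, and for optimally placed patterns, it is asymptotically $2^d-1$ times what he stated. We have not determined the smallest constant that generic patterns can give.

## References

[1] M. Anthony. Partitioning points by parallel planes. CDAM Research Report LSE-CDAM-2002-10, London School of Economics, 2002.

[2] E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, New York, 1966.

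[3] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, 1965.

[4] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.

[5] G. W. Flake. The capacity of a bump. In *Advances in Neural Information Processing Systems 8*, pages 556–562, 1995.

[6] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25:569–590, 2001.

[7] D. Kuzmin and M. K. Warmuth. Unlabeled compression schemes for maximum classes. *Journal of Machine Learning Research*, 8:2047–2081, 2007.

[8] J. Matoušek. *Lectures on Discrete Geometry*. Springer, New York, 2002.

[9] S. Olafsson and Y. S. Abu-Mostafa. The capacity of multilevel threshold functions. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 10(2):277–281, 1988.
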